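\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\coker}{\operatorname{coker}}

\title{List size bounds for convolutional codes\\ over integer residue rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a convolutional code over $\Z_{p^r}$ with $n$ symbols and $m<n$ parity checks per time instant. An erasure decoder with delay $T$ returns a list of candidates for a window of $T+1$ blocks. We ask how small the worst list can be when, for every $t$, the last $t$ blocks contain at most $(1-\eps)mt$ erasures. Fix $p,m,n$ and let $T$ be large. For $\eps=0$ every code has a list of size $\exp\Omega(\min\{T,\sqrt{rT}\})$, and for small fixed $\eps>0$ every code has a list of size $T^{\Omega(1/\eps)}$. Both are cases of one bound in $r$, $T$ and $\eps$, which periodically time-varying codes attain up to a constant factor in the exponent. There are also time-invariant codes whose lists have size at most $8^{n(T+1)}$ for every $r$. This is optimal in the same sense when $\eps=0$ and $r\ge T$. The existence proofs are probabilistic.
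\end{abstract}

\noindent\emph{Keywords:} convolutional codes, finite rings, erasure channel, list size

\section{Introduction}

Over a sufficiently large finite field there are convolutional codes that recover every erasure pattern in a given window for which enough equations are available \cite{GRS,TRS}. These are the codes with maximum distance profile (MDP). For free codes over $\Z_{p^r}$, this property is decided by the reduction modulo $p$ \cite{AGLR}. If $p$ is fixed, a larger $r$ therefore does not restore unique decoding, and one has to accept a list of candidates.

Lieb, Napp and Pinto \cite{LNP} compute this list one $p$-adic digit at a time. They count it by the ranks of $r$ matrices over $\Z_p$ and note that these ranks should be as large as possible. They leave open how short the list can be made by a good choice of code. This quantity limits any improvement of their decoder, and it is the subject of the present paper.

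Suppose that there are $n$ symbols and $m<n$ checks per instant, and that the delay is $T$. We consider the patterns with at most $(1-\eps)mt$ erasures in the last $t$ blocks of the window, for every $t$. For $\eps=0$ these are the patterns that an MDP code recovers completely. The answer is governed by
\begin{equation}\label{eq:Phi}
\Phi=\sum_{t=1}^{T+1}\frac{1}{1+\sqrt{t/(mr)}+\eps t},
\qquad \theta=\frac{n-m}{n(p+1)}.
\end{equation}
For $0\le\eps\le\theta/2$ we prove that every code, time-invariant or not, has a list of size at least $p^{\lfloor\theta\Phi/7\rfloor}$. Conversely, some periodically time-varying code has no list larger than $p^{34n\Phi}$. For fixed $p,m,n$ and large $T$, the optimum among time-varying codes is thus
\[
\exp\Theta\bigl(\min\{T,\sqrt{rT}\}\bigr)\ \text{ for }\eps=0,
\qquad
T^{\Theta(1/\eps)}\ \text{ for fixed }0<\eps\le\theta/2 .
\]
In particular, a small fixed gap to capacity does not give lists of bounded size.

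For the time-invariant codes of \cite{LNP} we prove the upper bound $8^{n(T+1)}$, which does not depend on $r$. Their optimum is therefore $\exp\Theta(T)$ when $\eps=0$ and $r\ge T$. We do not know whether time-invariant codes attain the lower bound for $r=o(T)$ or for fixed $\eps>0$, and we do not determine the dependence on $p$.

Both bounds in terms of $\Phi$ are proved by reading the erased columns backwards in time and following the group structure of their kernel. The kernel can always be enlarged by a factor $p$. The number of blocks needed to do so is controlled by the unused checks and by the summands of full order $p^r$. A kernel of order $p^\ell$ has at most $\ell/r$ such summands, and this produces the term $\sqrt{rT}$.

Earlier converse results in this area mostly concern the field size needed for unique decoding; see \cite{SQF} and its references. Generalized column distances over fields, which are closely related to erasure lists, satisfy a Singleton-type bound \cite{GS}. For binary block codes at gap $\eps$ to erasure capacity, random linear codes have lists of size $\exp\Theta(1/\eps)$ \cite{G,GN}. That lower bound concerns random codes, whereas ours holds for every convolutional code. Braverman and Efremenko \cite{BE} study nonlinear tree codes under a similar condition on suffixes, and bound the list size on average over time. We know of no earlier determination of the growth of the worst list in our setting, even for $r=1$. The techniques that we borrow are credited where they are used.

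Section 2 fixes the decoding problem. Section 3 contains the lower bound and Section 4 the matching periodic codes. Section 5 treats time-invariant codes.

\section{Preliminary results}

Throughout, $p$ is a prime, $R=\Z_{p^r}$ and $1\le m<n$. The reduction of a matrix $A$ to the field $\Z_p$ is written $[A]_p$. A {\bf parity-check matrix} $H(D)=\sum_{j=0}^{\nu}H^jD^j\in R^{m\times n}[D]$ imposes the equations $\sum_jH^jw^{a-j}=0$ on the blocks $w^a\in R^n$ of a codeword. More generally, a {\bf time-varying} code is given by equations
\[
\sum_{j=0}^{\nu}H^j_{a-j}\,w^{a-j}=0,\qquad H^j_a\in R^{m\times n}.
\]
It has {\bf period} $P$ if $H^j_{a+P}=H^j_a$ for all $a,j$. Period $1$ is the time-invariant case. We write $H$ for the whole family of matrices.

As in \cite{LNP}, the blocks before an instant $i$ are known, and the decoder uses the equations of the {\bf window} $i,\dots,i+T$. The coefficients of $w^i,\dots,w^{i+T}$ in these equations form a block lower triangular matrix. An {\bf erasure pattern} is a set $E$ of its columns, and $K_E$ denotes the kernel of the submatrix that they form. The {\bf list} is the set of solutions for the erased symbols. It is a coset of $K_E$. If every $[H^0_a]_p$ has full row rank, each member of the list can be continued so as to satisfy all later equations, so no member can be discarded.

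We extend kernel vectors by zeros, so that $K_E\subseteq K_{E'}$ for $E\subseteq E'$. If $E$ lies in the last $t$ blocks, its columns vanish outside the last $mt$ rows. Hence $K_E$ is then the same for the whole window and for its last $t$ blocks.

\begin{Def}
Let $e(t)$ be the number of elements of $E$ in the last $t$ blocks, and let $0\le\eps<1$. The pattern $E$ is {\bf $\eps$-admissible} if $e(t)\le(1-\eps)mt$ for every $t$ up to the length of the window. The {\bf list size} $\Lambda_\eps(H,T)$ is the maximum of $|K_E|$ over all $\eps$-admissible patterns in windows of $T+1$ blocks.
\end{Def}

The case $\eps=0$ also accounts for all other patterns.

\begin{Lem}
For any pattern $E$, put $d=\max_{0\le t\le T+1}(e(t)-mt)$. Then
\[
p^{rd}\le|K_E|\le p^{rd}\Lambda_0(H,T).
\]
\end{Lem}

\begin{proof}
The last $e(t)$ unknowns occur in only $mt$ equations, which gives the first inequality. Removing the last $d$ erasures leaves a $0$-admissible pattern, and its kernel has index at most $p^{rd}$ in $K_E$.
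\end{proof}

In \cite[Section 3]{LNP} the size of the list is given as $\prod_{t=0}^{r-1}p^{|E|-\operatorname{rank}[\widetilde{\mathcal H}^c_t]_p}$, where $[\widetilde{\mathcal H}^c_t]_p$ is the matrix of the system for digit $t$. In general this product is only an upper bound, because a choice of lower digits can make a later system inconsistent. We always count the actual solutions.

\begin{Ex}
Let $H(D)=[\,p+D\ \ 1\,]$, $T=1$ and $r\ge3$, and erase the first symbol of both blocks. The kernel is given by $px_0=0$ and $x_0+px_1=0$, so it has $p^2$ elements. Each of the $r$ digit matrices has rank $1$, so the product above equals $p^r$.
\end{Ex}

For a finite $R$-module $G$ and $1\le s\le r$, let
\[
\mu_s(G)=\dim_{\Z_p}p^{s-1}G/p^sG .
\]
This is the number of cyclic summands of $G$ of order at least $p^s$. Thus $\mu_1(G)\ge\dots\ge\mu_r(G)$ and $\sum_s\mu_s(G)=\log_p|G|$.

\begin{Lem}\label{lem:smith}
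If $A\in R^{M\times e}$, then $\mu_s(\coker A)=M-e+\mu_s(\ker A)$ for $1\le s\le r$.
\end{Lem}

\begin{proof}
Put $A$ in Smith form. A diagonal entry $p^a$ with $0\le a\le r$ contributes a cyclic summand of order $p^a$ to both modules. Each surplus row contributes $R$ to the cokernel, and each surplus column contributes $R$ to the kernel.
\end{proof}

\section{A lower bound on the list size}

In this section $H$ is arbitrary and $0\le\eps\le\theta/2$. Fix a window of $T+1$ blocks. Let $\lambda(t)$ be the maximum of $\log_p|K_E|$ over the $\eps$-admissible patterns contained in its last $t$ blocks. Then $\lambda$ is nondecreasing and $\lambda(0)=0$. The next lemma applies Plotkin's averaging argument modulo the columns that are already erased.

\begin{Lem}\label{lem:step}
Let $t\ge0$ and $b\ge1$ be integers with $t+b\le T+1$ and
\[
\theta mb\ge2\bigl(3+\eps mt+\lambda(t)/r\bigr).
\]
Then $\lambda(t+b)\ge\lambda(t)+1$.
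\end{Lem}

\begin{proof}
Put $\rho=(1-\eps)m/n<1$. Among the patterns attaining $\lambda(t)$, choose $E$ with $|E|$ maximal. We claim that $|E|>\rho nt-1$. Otherwise, erase in addition the earliest unerased symbol of the last $t$ blocks. If it lies in the last $u\le t$ blocks, these now contain $|E|+1-n(t-u)\le\rho nu$ erasures. The new pattern is therefore $\eps$-admissible, and its kernel contains $K_E$. This contradicts the choice of $E$.

Let $Q$ be the quotient of $R^{mt}$ by the span of the columns in $E$, and put $h=\mu_r(Q)$. By Lemma \ref{lem:smith},
\[
h=mt-|E|+\mu_r(K_E)\le1+\eps mt+\lambda(t)/r .
\]
Hence $M=mb+h+2$ satisfies
\begin{equation}\label{eq:M}
M\le(1+\theta/2)mb\le nb .
\end{equation}

Consider the $b$ blocks that precede the last $t$, and place a vector $x\in p^{r-1}R^M$ on their first $M$ symbols. Its syndrome lies in $R^{mb}\oplus R^{mt}$. The class of this syndrome in $R^{mb}\oplus Q$ belongs to $p^{r-1}(R^{mb}\oplus Q)$, a $\Z_p$-space of dimension $mb+h=M-2$. So the class vanishes for all $x$ in some plane over $\Z_p$.

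Each of the $M$ coordinates vanishes on at least one of the $p+1$ lines of this plane. Some nonzero $x$ in the plane therefore has a support $X$ with $|X|\le pM/(p+1)$. The syndrome of $x$ is a combination of the columns in $E$. Thus $K_{E\cup X}$ strictly contains $K_E$, and $|K_{E\cup X}|\ge p\,|K_E|$.

It remains to check that $E\cup X$ is $\eps$-admissible. Suppose that the last $u$ of the $b$ new blocks contain $y>0$ elements of $X$. Then $y\le M-n(b-u)$ and $y\le pM/(p+1)$. Averaging these bounds with weights $\rho$ and $1-\rho$ gives
\[
y\le\rho nu+\Bigl(1-\frac{1-\rho}{p+1}\Bigr)M-\rho nb .
\]
Now $(1-\rho)/(p+1)\ge\theta$, and \eqref{eq:M} gives $(1-\theta)M\le(1-\theta/2)mb\le\rho nb$. Hence $y\le\rho nu$. Since $|E|\le\rho nt$, the last $t+u$ blocks contain at most $\rho n(t+u)$ erasures, as required.
\end{proof}

\begin{Thm}\label{thm:lower}
For every $H$, time-invariant or not, every $T\ge0$ and every $0\le\eps\le\theta/2$,
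\[
\log_p\Lambda_\eps(H,T)\ge\lfloor\theta\Phi/7\rfloor .
\]
\end{Thm}

\begin{proof}
Define $t_0=0$ and $t_{j+1}=t_j+b_j$, where
\[
b_j=\Bigl\lceil\frac{2}{\theta m}\Bigl(3+\eps mt_j+\frac jr\Bigr)\Bigr\rceil .
\]
By induction, $\lambda(t_j)\ge j$ whenever $t_j\le T+1$. Indeed, the step follows from monotonicity if $\lambda(t_j)>j$, and from Lemma \ref{lem:step} if $\lambda(t_j)=j$.

Since $b_j\ge2(j+1)/(\theta mr)$, we have $t_j\ge j^2/(\theta mr)$, and so $j/(mr)\le\sqrt{t_j/(mr)}$. It follows that
\[
b_j\le\frac7\theta\Bigl(1+\sqrt{t_j/(mr)}+\eps t_j\Bigr).
\]
The summands in \eqref{eq:Phi} decrease with $t$, so those with $t_j<t\le t_{j+1}$ add up to at most $7/\theta$. Choose $j$ with $t_j\le T+1<t_{j+1}$. Then $\Phi<7(j+1)/\theta$, and $\lambda(T+1)\ge j\ge\lfloor\theta\Phi/7\rfloor$.
\end{proof}

The theorem makes no assumption on ranks or freeness. For the layered parity-check matrices of \cite{LNP} it gives one bound for each layer.

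\begin{Cor}
Let the rows of $H(D)$ be those of $H_0(D),pH_1(D),\dots,p^{r-1}H_{r-1}(D)$, where $H_j(D)$ has $l_j$ rows. Let $1\le s\le r$ and suppose that $m_s=l_0+\dots+l_{s-1}$ satisfies $1\le m_s<n$. Then Theorem \ref{thm:lower} also holds with $(m_s,s)$ in place of $(m,r)$ in \eqref{eq:Phi} and in the definition of admissibility.
\end{Cor}

\begin{proof}
A vector $p^{r-s}y$ lies in $K_E$ exactly when $y$ lies in the corresponding kernel for the first $m_s$ rows of $H(D)$ over $\Z_{p^s}$. Apply the theorem to these rows.
\end{proof}

\section{Periodic codes that attain the bound}

We now expose random columns from last to first, as Pudl\'ak \cite{P} does to obtain full rank over large fields. Over $R$ we control the kernel through the quantity
\[
V(G)=\sum_{s=1}^r\binom{\mu_s(G)+1}{2}.
\]
If $|G|=p^\ell$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:V}
V(G)\ge\frac\ell2+\frac{\ell^2}{2r}.
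\end{equation}
Exact transition laws for the Smith forms of nested random $p$-adic matrices are known \cite{VP}. We need only the following estimate, for which we give a direct proof.

\begin{Lem}\label{lem:column}
Let $A\in R^{M\times(j-1)}$ with $1\le j\le M$, and let $x\in R^M$ be uniformly random. Put $K=\ker A$, $K'=\ker[\,x\ \ A\,]$ and
\[
g=V(K')-V(K)+(M-j)\log_p\bigl(|K'|/|K|\bigr).
\]
Then $\mathbb E\,p^{g/2}\le64$.
\end{Lem}

\begin{proof}
Write $\kappa_s=\mu_s(K)$, $\kappa'_s=\mu_s(K')$ and $Q=\coker A$. The class $\bar x$ of $x$ is uniform in $Q$, and the new cokernel is $Q'=Q/R\bar x$. Put $Y_s=R\bar x\cap p^sQ$. Since $p^sQ'\cong p^sQ/Y_s$, Lemma \ref{lem:smith} gives
\[
\log_p[Y_{s-1}:Y_s]=\mu_s(Q)-\mu_s(Q')=1+\kappa_s-\kappa'_s .
\]
This number is $0$ or $1$, because $Y_{s-1}$ is cyclic and $pY_{s-1}\subseteq Y_s$. So $\kappa'_s=\kappa_s+1$ for $s$ in some set $\Sigma\subseteq\{1,\dots,r\}$, and $\kappa'_s=\kappa_s$ otherwise. Consequently
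\[
g=g(\Sigma)=\sum_{s\in\Sigma}(\kappa_s+1+M-j)=\sum_{s\in\Sigma}\mu_s(Q).
\]

Fix a set $\Sigma$ and put $\sigma(a)=|\Sigma\cap\{1,\dots,a\}|$. If $\Sigma$ occurs, then $[Y_0:Y_a]=p^{a-\sigma(a)}$, so $p^{a-\sigma(a)}\bar x\in p^aQ$ for every $a$. Decompose $Q$ into cyclic summands. The component of $\bar x$ in a summand of order $p^a$ must be annihilated by $p^{a-\sigma(a)}$, which has probability $p^{-\sigma(a)}$. The components are independent, and the sum of $\sigma(a)$ over the summands is $\sum_{s\in\Sigma}\mu_s(Q)$. Hence $\Sigma$ occurs with probability at most $p^{-g(\Sigma)}$.

Since $\kappa'_s$ is nonincreasing in $s$, a set $\Sigma$ that can occur meets each interval $\{s:\kappa_s=v-1\}$, $v\ge1$, in an initial segment. It is determined by the lengths $c_v$ of these segments, and $g(\Sigma)\ge\sum_vvc_v$. Summing over these sets, we obtain
\[
\mathbb E\,p^{g/2}\le\sum_\Sigma p^{-g(\Sigma)/2}\le\prod_{v\ge1}\frac1{1-2^{-v/2}} .
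\]
The logarithm of this product is
\[
\sum_{i\ge1}\frac1{i(2^{i/2}-1)}\le\frac{\pi^2}{6(\sqrt2-1)}<4<\ln64 .\qedhere
\]
\end{proof}

Let $E$ be $0$-admissible, and number its elements from last to first. Suppose that the $j$-th element lies in the $u_j$-th block from the end, so that $j\le mu_j$. Let $K_j$ be the kernel for the last $j$ elements, with $K_0=0$. Define
\[
W(E)=V(K_E)+\sum_{j=1}^{|E|}(mu_j-j)\log_p\bigl(|K_j|/|K_{j-1}|\bigr).
\]

\begin{Lem}\label{lem:LLL}
For every $T\ge0$ there is an $H$ of period $T+1$, with $\nu=T$ and all $[H^0_a]_p$ of full row rank, such that
\[
p^{W(E)}\le2^{14nt}
\]
for every $0$-admissible pattern $E$ in every window of $t\le T+1$ blocks.
\end{Lem}

\begin{proof}
First choose the matrices $H^j_a$, for $0\le j\le T$ and $a$ modulo $T+1$, independently and uniformly. In a window of $t\le T+1$ blocks the columns are independent. The $j$-th column of $E$ is uniform on the last $mu_j$ rows. Both it and the $j-1$ columns exposed before it vanish on all other rows. Repeated use of Lemma \ref{lem:column}, with $M=mu_j$, gives $\mathbb E\,p^{W(E)/2}\le64^{mt}$.

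Now condition each $[H^0_a]_p$ on having full row rank. Since $m<n$, this event has probability at least $1-\sum_{i\ge2}2^{-i}=1/2$. The matrices remain independent, and the expectation is now at most $2^t64^{mt}$.

Let $B_{a,t}$ be the event that the assertion fails in the window of $t$ blocks starting at $a$. This window has at most $2^{nt}$ patterns, so Markov's inequality gives
\[
\Pr(B_{a,t})\le2^{nt}\cdot2^t64^{mt}\cdot2^{-7nt}\le2^{-5t}.
\]

We apply the Lov\'asz local lemma \cite[Chapter 5]{AS}. It states that finitely many events $B$, determined by independent variables, can all be avoided if there are numbers $z_B\in(0,1)$ with $\Pr(B)\le z_B\prod_{B'}(1-z_{B'})$. The product runs over the other events that share a variable with $B$.

The event $B_{a,t}$ involves only the matrices whose lower index is one of $a,\dots,a+t-1$ modulo $T+1$. For each $u$ it shares a variable with at most $t+u-1\le tu$ events $B_{a',u}$. Assign to it the number $4^{-t}$. The hypothesis of the local lemma holds because
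\[
4^{-t}\prod_{u\ge1}(1-4^{-u})^{tu}\ge4^{-t}\Bigl(1-\sum_{u\ge1}u4^{-u}\Bigr)^t=\Bigl(\frac5{36}\Bigr)^t\ge2^{-5t}.\qedhere
\]
\end{proof}

\begin{Thm}\label{thm:upper}
The periodic code of Lemma \ref{lem:LLL} satisfies
\[
\log_p\Lambda_\eps(H,T)\le34n\Phi
\]
for all $0\le\eps<1$ simultaneously. Moreover, if $\eps>0$, the first block takes at most $2^{14n/(\eps m)}$ values on the list of an $\eps$-admissible pattern.
\end{Thm}

\begin{proof}
Let $E$ be $\eps$-admissible and let $E_t$ be its part in the last $t$ blocks. Put $\ell(t)=\log_p|K_{E_t}|$ and $\Delta(t)=\ell(t)-\ell(t-1)\ge0$. Admissibility gives $mu_j-j\ge\eps mu_j$. By \eqref{eq:V} and Lemma \ref{lem:LLL},
\begin{equation}\label{eq:budget}
\frac{\ell(t)}2+\frac{\ell(t)^2}{2r}+\eps m\sum_{u=1}^tu\Delta(u)\le W(E_t)\le\frac{14nt}{\log_2p}\le14nt .
\end{equation}
In particular, $\ell(t)\le\sqrt{28nrt}$.

Put $f(u)=1/m+\sqrt{u/(mr)}+\eps u$ and $S(t)=\sum_{u\le t}f(u)\Delta(u)$. Then
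\[
S(t)\le\frac{\ell(t)}m+\eps\sum_{u=1}^tu\Delta(u)+\sqrt{\frac t{mr}}\,\ell(t)
\le\Bigl(\frac{28n}m+\sqrt{\frac{28n}m}\Bigr)t\le\frac{34n}m\,t .
\]
Since $f$ is increasing, summation by parts yields
\[
\ell(T+1)=\frac{S(T+1)}{f(T+1)}+\sum_{t=1}^TS(t)\Bigl(\frac1{f(t)}-\frac1{f(t+1)}\Bigr)
\le\frac{34n}m\sum_{t=1}^{T+1}\frac1{f(t)}\le34n\Phi .
\]

Finally, the projection of $K_E$ to the first block has kernel $K_{E_T}$, so its image has order $p^{\Delta(T+1)}$. By \eqref{eq:budget} with $t=T+1$, we have $\eps m\,\Delta(T+1)\log_2p\le14n$.
\end{proof}

\begin{Cor}
Fix $p,m,n$, and let $\Lambda^*_\eps$ be the minimum of $\Lambda_\eps(H,T)$ over all time-varying $H$. For all sufficiently large $T$ we have $\log\Lambda^*_\eps=\Theta(\Phi)$, uniformly in $r\ge1$ and $0\le\eps\le\theta/2$. In particular:
\begin{itemize}
\item[(i)] $\log\Lambda^*_0=\Theta(\min\{T,\sqrt{rT}\})$;
\item[(ii)] for fixed $0<\eps\le\theta/2$ and $T\to\infty$, $\Lambda^*_\eps=T^{\Theta(1/\eps)}$, uniformly in $r$.
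\end{itemize}
\end{Cor}

\begin{proof}
Each summand of $\Phi$ is at least $1/(3t)$, so $\Phi\to\infty$ uniformly. The first assertion now follows from Theorems \ref{thm:lower} and \ref{thm:upper}. For $\eps=0$,
\begin{equation}\label{eq:zero}
\frac{T+1}{1+\sqrt{(T+1)/(mr)}}\le\Phi\le\min\bigl\{T+1,\,2\sqrt{mr(T+1)}\bigr\},
\end{equation}
which gives (i). For $\eps>0$, the summand with index $t$ differs from $1/(\eps t)$ by at most $(1+\sqrt t)/(\eps t)^2$. Hence $\Phi=\eps^{-1}\ln T+O(\eps^{-2})$, which gives (ii).
\end{proof}

\section{Time-invariant codes}

The columns of a block Toeplitz matrix are not independent, so the preceding argument does not apply to time-invariant codes. Instead we fix the entries one at a time and split each minor into indecomposable factors. This is a known way of obtaining nonzero minors over large fields \cite{HST}; see also \cite[Section 5]{P}. Here the minors cannot all be units, and we control their valuations through a weighted sum.

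Let $\mathcal O$ be the ring of $p$-adic integers, with absolute value $|\cdot|_p$, and put $k=n-m$. We look for matrices $A^0,A^1,\ldots\in\mathcal O^{m\times k}$ and take
\begin{equation}\label{eq:sys}
H(D)=\Bigl[\ \sum_{j=0}^\nu A^jD^j\quad I_m\ \Bigr]\bmod p^r .
\end{equation}

Number the symbols of the stream $0,1,2,\dots$. The first $k$ positions of each block are {\bf information positions}, and the other $m$ are {\bf check positions}. The block Toeplitz matrix of the $A^j$ has an entry $a(i,c)$ for each check position $i$ and information position $c$. The only constraints are that $a(i,c)=0$ for $i<c$ and that $a(i+n,c+n)=a(i,c)$.

Read information positions as opening brackets and check positions as closing brackets. A finite set $X$ of positions is {\bf balanced} if it gives a well-formed word. It then selects a square submatrix $A_X$, and we put
\[
\omega(X)=2^{-|X|/2}\,|\det A_X|_p^{-1/2},\qquad\omega(\emptyset)=1,
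\]
with $\omega(X)=\infty$ if $A_X$ is singular.

\begin{Lem}\label{lem:toeplitz}
The matrices $A^j$ can be chosen so that $|\det A_X|_p^{-1}\le8^N$ for every $N$ and every balanced set $X$ contained in $N$ consecutive positions.
\end{Lem}

\begin{proof}
For an information position $c$ and a check position $i>c$, let $\mathcal P(c,i)$ consist of the sets $\{c\}\cup Y\cup\{i\}$, where $Y$ is balanced and lies strictly between $c$ and $i$. We shall arrange that
\begin{equation}\label{eq:prim}
\sum_{X\in\mathcal P(c,i)}\omega(X)\le|\mathcal P(c,i)|
\end{equation}
for all such pairs.

Every balanced set is uniquely a concatenation of sets of this form. Its matrix is block triangular accordingly, so $\omega$ is the product of the weights of the factors. Group the balanced subsets of an interval $I$ by the endpoints of their factors. If \eqref{eq:prim} holds for all pairs in $I$, this gives
\begin{equation}\label{eq:all}
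\sum_{X\subseteq I\text{ balanced}}\omega(X)\le\#\{X\subseteq I\text{ balanced}\}.
\end{equation}

We choose the entries in increasing order of $i-c$, treating each pair once up to translation by $n$. For $X=\{c\}\cup Y\cup\{i\}\in\mathcal P(c,i)$,
\[
\det A_X=\pm a(i,c)\det A_Y+\beta_X .
\]
Here $A_Y$ and $\beta_X$ involve only entries with a smaller difference, and these are already fixed. By \eqref{eq:all} for the open interval $(c,i)$, we have $\det A_Y\ne0$.

Choose $a=a(i,c)$ at random from the Haar measure on $\mathcal O$. For every $p$-adic number $\beta$,
\[
\mathbb E\,|a+\beta|_p^{-1/2}\le\sum_{j\ge0}(1-p^{-1})p^{-j/2}=1+p^{-1/2}<2 .
\]
Indeed, the first inequality is an equality for $\beta\in\mathcal O$, and otherwise $|a+\beta|_p>1$. Since $|X|=|Y|+2$, we obtain $\mathbb E\,\omega(X)\le\omega(Y)$. Summing over $Y$ and using \eqref{eq:all}, we see that \eqref{eq:prim} holds on average. We fix a value of $a(i,c)$ for which it holds. Later choices do not affect it.

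Thus \eqref{eq:all} holds for every interval. If $X$ lies in $N$ consecutive positions, then $\omega(X)\le2^N$, and $|\det A_X|_p^{-1}=2^{|X|}\omega(X)^2\le8^N$.
\end{proof}

\begin{Thm}
With the matrices of Lemma \ref{lem:toeplitz}, the time-invariant parity-check matrix \eqref{eq:sys} satisfies
\[
\Lambda_0(H,T)\le8^{n(T+1)}\qquad\text{for all }r\ge1\text{ and }0\le T\le\nu .
\]
Consequently, for fixed $p,m,n$, sufficiently large $T$ and all $r\ge T$, the minimum of $\Lambda_0(H,T)$ over $H(D)\in R^{m\times n}[D]$ is $\exp\Theta(T)$.
\end{Thm}

\begin{proof}
Let $E$ be $0$-admissible. Let $J$ be the set of erased information positions in the window, and $I$ the set of unerased check positions. The condition $e(t)\le mt$ says that the last $t$ blocks contain at least as many elements of $I$ as of $J$. Within a block the check positions come last. Hence $J$, together with the last $|J|$ elements of $I$, forms a balanced set $X$.

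Because of the identity block in \eqref{eq:sys}, a vector in $K_E$ is determined by its entries on $J$. These entries lie in the kernel of $A_X$ modulo $p^r$. By the Smith form over $\mathcal O$, that kernel has at most $|\det A_X|_p^{-1}$ elements. Lemma \ref{lem:toeplitz} with $N=n(T+1)$ gives the upper bound.

For $r\ge T\ge1$, inequality \eqref{eq:zero} gives $\Phi\ge(T+1)/3$. By Theorem \ref{thm:lower}, every $H$ then has $\Lambda_0(H,T)\ge p^{\lfloor\theta(T+1)/21\rfloor}$.
\end{proof}

\end{document}
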